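\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{df}[theorem]{Definition}
\numberwithin{equation}{section}

\def\R{\mathbb{R}}
\def\d{\,\mathrm{d}}
\def\M{\mathcal{M}}
\def\D{\mathcal{D}}
\def\Ub{\overline{U}}
\def\eps{\varepsilon}

\title[Optimal Vaccination Feedback]{Optimal Vaccination Feedback in a SIRS Epidemic Model at Every Positive Discount Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the infinite-horizon SIRS vaccination problem of Federico, Ferrari and Torrente. Their verification theorem is a sufficient condition, which needs a semiconcave solution of the Hamilton-Jacobi-Bellman equation and a solution of the closed-loop equation. We remove both requirements and prove the converse. For every positive discount rate, and every bounded continuous cost that is Lipschitz in the state and strictly convex in the control, a policy is optimal if and only if it follows the feedback generated by the unique bounded viscosity solution. The closed-loop equation has a classical solution from every interior initial state. The main step is a Lipschitz estimate for the value function, in the susceptible fraction and the logarithm of the infected fraction, with a constant independent of the discount rate. If the cost is also semiconcave in the state, the value function is semiconcave in these variables. If, in addition, the minimizer of the Hamiltonian is locally Lipschitz, the optimal policy is unique for almost every initial state. Examples show that neither the logarithm nor the exceptional null set can be removed.
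\end{abstract}

\maketitle

\textbf{Keywords}: SIRS model; optimal vaccination; viscosity solution; verification theorem; optimal feedback; small discount rate.

\smallskip

\textbf{MSC2020 subject classification}: 49L25, 49K15, 49N35, 92D30.

\smallskip

\textbf{JEL classification}: C61, I18.

\section{Introduction}

When immunity wanes, vaccination becomes a permanent policy, and its costs have to be weighed over a long future. This leads to infinite-horizon control problems for the SIRS variant of the model of \cite{KM}. Such problems have two very different time scales: an epidemic unfolds within weeks, while costs are discounted at a few percent per year. A theory meant for applications must therefore allow a discount rate that is tiny compared with the rates in the dynamics.

Since the dynamics is nonlinear, the maximum principle alone does not identify the optimal policy, and several authors have turned to dynamic programming. For vaccination in the SIR model, \cite{LT} finds that the value function may be non-smooth and the optimal policy non-unique. A verification argument under an intensive care constraint is given in \cite{FGLX}. For a lockdown model, \cite{CGLZ} characterizes the value function as the unique viscosity solution of the Hamilton-Jacobi-Bellman (HJB) equation and derives optimality conditions; Lipschitz continuity is obtained there for large discount rates. The same restriction appears in the general theory, where the discount rate has to dominate the Lipschitz constant of the dynamics (cf.\ \cite[Chapter III]{BCD}). The usual alternatives are controllability, dissipativity and nonexpansivity, as stated in \cite[Remark 3.11]{CGMQ}. All three fail for a SIRS epidemic with reproduction number above one, because the control does not enter the equation of the infected.

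The closest work is that of Federico, Ferrari and Torrente \cite{FFT}, whose model we adopt. Their main result, Theorem 3.3, shows that a bounded, nonnegative, \emph{semiconcave} viscosity solution $v$ equals the value function $V$ at every state from which some control follows the feedback built on the one-sided derivatives $\partial_s^\pm v$, and that such a control is optimal. Under two further hypotheses, one of which concerns the unknown $v$, they obtain such controls for almost every initial state from the theory of Regular Lagrangian Flows. For the semiconcavity of $V$ they refer to finite-horizon theorems in \cite{CS}. The constants in those theorems grow with the horizon, so that small discount rates need a different argument.

In this paper we assume that the cost is bounded, continuous, Lipschitz in the state and strictly convex in the control. States $(s,i)$ range over the open triangle $s,i>0$, $s+i<1$. For every discount rate $r>0$ we prove the following.
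\begin{itemize}
\item[(A)] $V$ is Lipschitz in $(s,\log i)$, with a constant that does not depend on $r$ (Theorem \ref{thm:lip}).
\item[(B)] $V$ is the only bounded viscosity solution, and it defines two feedback maps at every state. A control is optimal \emph{if and only if} it follows them. The closed-loop equation has a $C^1$ solution from \emph{every} state (Theorem \ref{thm:ver}). No semiconcavity is assumed, either of the solution or of the cost.
\item[(C)] If the cost is semiconcave in the state, as in \cite{FFT}, then $V$ is semiconcave in $(s,\log i)$ (Theorem \ref{thm:sc}). If the minimizer of the Hamiltonian is also locally Lipschitz, then the closed-loop solution and the optimal control are unique for almost every initial state (Theorem \ref{thm:uniq}). No hypothesis on $V$ is needed.
\end{itemize}
The logarithm is essential. In the variables $(s,i)$ the value function may be neither Lipschitz nor semiconcave on the whole triangle (Proposition \ref{prop:ex1}). Thus the semiconcavity asserted in \cite[Theorem 3.1]{FFT} has to be understood locally, and (C) supplies a proof of the local statement.

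The main difficulty lies in (A). If the adjoint variables of optimal paths were unbounded, rescaling would produce a bounded abnormal extremal. Such an extremal switches between no vaccination and full vaccination at the peaks and troughs of the epidemic, and may thereby amplify the waves. We find that, between two switches, the adjoint variable of $\log I$ is, up to sign, a uniformly convex function of $I$. This forces geometric growth from wave to wave and rules out infinitely many switches. A separate argument near the disease-free boundary completes the proof.

Several of our tools are borrowed. The link between abnormal extremals and regularity of value functions is well known; see \cite{CR}. General optimality criteria in terms of Dini derivatives are in \cite[Section III.2]{BCD}, and our comparison argument is the standard one with a barrier. Our description of the two feedback maps is analogous to that of extreme characteristics in \cite{Da}. In (C) we use variations by change of time, which go back to \cite{DM}, and the forward propagation of proximal subgradients, an idea taken from \cite{CFS}.

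Section \ref{sec:setting} sets up the problem and Section \ref{sec:main} solves it. Section \ref{sec:cases} treats quadratic costs and gives two counterexamples, and Section \ref{sec:concl} concludes. The estimate for the adjoint variables is proved in the Appendix.

\section{Problem Formulation}\label{sec:setting}

\subsection{The Controlled SIRS Model}

Let $\beta,\gamma,\eta>0$ be the rates of transmission, recovery and loss of immunity. The vaccination rate takes values in $U:=[0,\Ub]$, where $\Ub>0$, and $\mathcal U$ is the set of measurable maps $u:\R_+\to U$. We write $w$ for elements of $U$. The fractions $X=(S,I)$ of susceptible and infected individuals solve
\begin{equation}\label{eq:state}
X'=b(X,u),\qquad b(x,w):=\big(\eta(1-s-i)-\beta si-ws,\ (\beta s-\gamma)i\big),\quad x=(s,i).
\end{equation}
The solution starting at $x$ is denoted by $X^{x,u}$, and the state space is
\[
\M:=\{(s,i):\ s>0,\ i>0,\ s+i<1\}.
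\]
The function $\psi(x):=-\log\big(si(1-s-i)\big)\ge0$ satisfies
\begin{equation}\label{eq:barrier}
\langle b(x,w),D\psi(x)\rangle\le\kappa:=\beta+\gamma+\eta+\Ub\qquad\text{on }\M\times U.
\end{equation}
Hence paths starting in a compact subset of $\M$ stay in a compact subset of $\M$ on bounded time intervals, and $\overline\M$ is invariant too. If $x\in\overline\M$ and $i>0$, then $X^{x,u}(t)\in\M$ for all $t>0$. Indeed, $I>0$, the function $R:=1-S-I$ satisfies $R'\ge\gamma I-\eta R$, and $S'\ge\eta R-(\beta+\Ub)S$.

We shall also use the variable $z=(s,y)$, $y=\log i$, which ranges over the convex set $\D:=\{s>0,\ s+e^y<1\}$. The path $Z=(S,Y)=(S,\log I)$ solves $Z'=B(X,u)$, where $B$ and its Jacobian matrix with respect to $z$ are
\[
B(x,w):=\big(b_1(x,w),\ \beta s-\gamma\big),\qquad
A(x,w):=\begin{pmatrix}-(\beta i+\eta+w)&-(\beta s+\eta)i\\ \beta&0\end{pmatrix}.
\]
Both are defined on all of $\overline\M\times U$. Set
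\[
s_*:=\frac\gamma\beta,\qquad \phi_w(s):=\frac{\eta-(\eta+w)s}{\beta s+\eta},\qquad \iota_w:=\phi_w(s_*),\qquad G(s):=\int_{s_*}^s\frac{\beta\xi-\gamma}{\beta\xi+\eta}\d\xi\ge0 .
\]
The maps $s\mapsto\phi_w(s)$ and $w\mapsto\iota_w$ are strictly decreasing, and
\begin{equation}\label{eq:lienard}
S'=(\beta S+\eta)\big(\phi_u(S)-I\big),\qquad \big(G(S)\big)'=\big(\phi_u(S)-I\big)(\beta S-\gamma).
\end{equation}
Part (a) of the next lemma is classical (cf.\ \cite{OR}).

\begin{lemma}\label{lem:dyn}
Let $x\in\overline\M$ with $i>0$.
\begin{itemize}
\item[(a)] Let $u\equiv w$. If $\iota_w>0$, then $X(t)\to(s_*,\iota_w)$. If $\iota_w\le0$, then $I(t)\to0$.
\item[(b)] If $\iota_{\Ub}>0$, then $\inf_{t\ge0}I(t)>0$ for every $u\in\mathcal U$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) If $\iota_w>0$, the derivative of $G(S)+I-\iota_w\log I$ is $(\phi_w(S)-\iota_w)(\beta S-\gamma)$, which is negative unless $S=s_*$. If $\iota_w\le0$, the derivative of $G(\max\{S,s_*\})+I$ is $I(\beta S-\gamma)\le0$ for $S\le s_*$, and $\phi_w(S)(\beta S-\gamma)<0$ for $S>s_*$. Since $S\equiv s_*$ forces $I\equiv\iota_w$, LaSalle's principle gives both claims.

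(b) By \eqref{eq:lienard}, $S'\ge\eta\iota_{\Ub}/2$ whenever $S\le s_*$ and $I\le\iota_{\Ub}/2$. In any time interval on which $I\le\iota_{\Ub}/2$, the set $\{S<s_*\}$ is therefore an initial subinterval of length at most $2/(\eta\iota_{\Ub})$. Only there does $Y$ decrease, and $Y'\ge-\gamma$.
\end{proof}

\subsection{The Social Planner Problem}

Given $r>0$, the cost of a policy and the value function are
\[
J(x;u):=\int_0^\infty e^{-rt}C\big(X^{x,u}(t),u(t)\big)\d t,\qquad V(x):=\inf_{u\in\mathcal U}J(x;u),\qquad x\in\M .
\]
We put $W(s,y):=V(s,e^y)$ on $\D$. The following is in force throughout.

\begin{assumption}\label{ass:C}
There is $K>0$ such that:
\begin{itemize}
\item[(i)] $C:\M\times U\to[0,K]$ is continuous;
\item[(ii)] $C(x,\cdot)$ is strictly convex for each $x\in\M$;
\item[(iii)] $|C(x,w)-C(x',w)|\le K|x-x'|$ for all $x,x'\in\M$ and $w\in U$.
\end{itemize}
\end{assumption}

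Write $\Delta_hF(x):=F(x+h)+F(x-h)-2F(x)$. A continuous function $F$ on a convex set is \emph{semiconcave} if $\Delta_hF(x)\le k|h|^2$ for some constant $k$, whenever $x\pm h$ lie in the set. The next condition is part of the standing hypotheses of \cite{FFT}. We use it only where we say so.

\begin{assumption}\label{ass:SC}
$C(\cdot,w)$ is semiconcave on $\M$, with a constant independent of $w\in U$.
\end{assumption}

We recall some standard facts. With the weak$^*$ topology of $L^\infty$, the set $\mathcal U$ is compact and metrizable. Since $b$ is affine in $w$, the path $X^{x,u}$ depends continuously on $(x,u)$, locally uniformly in time. By (ii) and (iii), $J$ is lower semicontinuous, so optimal controls exist. The function $V$ is continuous, $0\le V\le K/r$, and the dynamic programming principle holds (cf.\ \cite[Section III.2]{BCD}):
\begin{equation}\label{eq:dpp}
V(x)\le\int_0^Te^{-rt}C\big(X^{x,u}(t),u(t)\big)\d t+e^{-rT}V\big(X^{x,u}(T)\big),
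\end{equation}
with equality for all $T$ if and only if $u$ is optimal for $x$.

\section{The Solution to the Social Planner Problem}\label{sec:main}

The HJB equation of the problem is
\begin{equation}\label{eq:HJB}
rv(x)=\mathcal H(x,Dv(x))\quad\text{in }\M,\qquad \mathcal H(x,\pi):=\min_{w\in U}\big\{\langle b(x,w),\pi\rangle+C(x,w)\big\}.
\end{equation}
A viscosity subsolution is an upper semicontinuous $v$ with $rv(x)\le\mathcal H(x,\pi)$ for every supergradient $\pi\in D^+v(x)$. A viscosity supersolution is a lower semicontinuous $v$ with $rv(x)\ge\mathcal H(x,\pi)$ for every subgradient $\pi\in D^-v(x)$. No boundary condition is imposed. By dynamic programming, $V$ is a viscosity solution \cite[Proposition III.2.8]{BCD}. The minimum in \eqref{eq:HJB} is attained only at
\[
U^\star(x,\pi_s):=\operatorname*{argmin}_{w\in U}\{C(x,w)-ws\pi_s\},
\]
and $U^\star$ is continuous on $\M\times\R$. We write $e_1:=(1,0)$.

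We first isolate the properties of adjoint variables that do not involve the discount rate.

\begin{df}\label{def:ext}
Let $\eps\ge0$. An \emph{$\eps$-extremal} is a triple $(X,u,P)$ on $[0,\infty)$ in which $u\in\mathcal U$, $X$ solves \eqref{eq:state} in $\overline\M$, and $P=(p,q)$ is locally absolutely continuous and satisfies, almost everywhere,
\begin{gather}
p'=(\beta I+\eta+u)p-\beta q-f,\qquad q'=I\big((\beta S+\eta)p-g\big),\label{eq:adj}\\
\langle P,B(X,u)\rangle\le\eps,\qquad \min_{w\in U}\langle P,B(X,w)\rangle\ge-\eps,\label{eq:ham}
\end{gather}
for some measurable $f,g$ with $|f|,|g|\le\eps$.
\end{df}

Equation \eqref{eq:adj} reads $P'=-A(X,u)^\top P-(f,Ig)$. The following estimate is proved in the Appendix.

\begin{proposition}\label{prop:adj}
There is $\Lambda$, depending only on $\beta,\gamma,\eta,\Ub$, such that $\sup_t|P(t)|\le\Lambda\eps$ for every $\eps$-extremal with $P(t)=0$ for all large $t$.
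\end{proposition}

\begin{theorem}\label{thm:lip}
For every $r>0$ and all $(s,i),(s',i')\in\M$,
\[
|V(s,i)-V(s',i')|\le\Lambda K\big(|s-s'|+|\log i-\log i'|\big).
\]
\end{theorem}

\begin{proof}
Extend $C(\cdot,w)$ to $\overline\M$ by continuity, then to $\R^2$ through the projection onto $\overline\M$, and mollify in $x$. This approximates $C$ uniformly and preserves (i), (iii) and convexity in $w$, which is all that this proof uses. We may thus assume that $C$ is smooth in $x$, with $D_xC$ continuous.

Let $W_T(z)$ be the value of the problem with horizon $T$ and no terminal cost. It is locally Lipschitz on $\D$, and $W_T\to W$ as $T\to\infty$. Since $\D$ is convex, it suffices to show that $|DW_T(z)|\le\Lambda K$ at each point $z$ of differentiability.

Let $(X,u)$ be optimal for $W_T(z)$. Let $P$ solve \eqref{eq:adj} on $[0,T]$ with $(f,g)=e^{-rt}D_xC(X,u)$ and $P(T)=0$. The cost of the fixed control $u$, as a function of the initial point in $\D$, has gradient $P(0)$ at $z$ and touches $W_T$ from above there. Hence $DW_T(z)=P(0)$. By Pontryagin's principle, the minimum
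\[
m(t):=\min_{w\in U}\big\{\langle P(t),B(X(t),w)\rangle+e^{-rt}C(X(t),w)\big\}
\]
is attained at $u(t)$ for a.e.\ $t$. The function $m$ is Lipschitz. Differentiating with $w=u(t)$ frozen and using \eqref{eq:adj}, we get $m'=-re^{-rt}C(X,u)$ a.e. Since $0\le m(T)\le Ke^{-rT}$, it follows that $0\le m\le K$. This gives \eqref{eq:ham} with $\eps=K$. Extending $P$ by zero and $u$ arbitrarily after $T$, we obtain a $K$-extremal, and Proposition \ref{prop:adj} applies.
\end{proof}

In particular, $V$ is locally Lipschitz on $\M$. This has the following consequence for optimal controls.

\begin{proposition}\label{prop:cont}
Every optimal control agrees a.e.\ with a continuous function on $[0,\infty)$, with which we identify it. If $x_n\to x$ in $\M$ and $u_n$ is optimal for $x_n$, then a subsequence of $(u_n)$ converges locally uniformly to a control that is optimal for $x$.
\end{proposition}

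\begin{proof}
An optimal pair $(X,u)$ minimizes the right-hand side of \eqref{eq:dpp}. This is a problem with free right endpoint and data that are locally Lipschitz in the state. The non-smooth maximum principle \cite[Theorem 22.26]{Cl} therefore holds in normal form. It gives an absolutely continuous $\pi:[0,T]\to\R^2$ with $\pi(T)\in\partial V(X(T))$ and
\[
\pi'\in r\pi-D_xb(X,u)^\top\pi-\partial_xC(X,u),\qquad u=U^\star(X,\pi_s)\qquad\text{a.e.},
\]
where $\partial$ is Clarke's generalized gradient. Let the initial state range over a compact subset of $\M$. By Theorem \ref{thm:lip} and Gronwall's lemma, the maps $(X,\pi)$ are uniformly Lipschitz on $[0,T]$ and take values in a fixed compact subset of $\M\times\R^2$. So the functions $U^\star(X,\pi_s)$ are equicontinuous on $[0,T]$. The claims follow from the Arzel\`a-Ascoli theorem, dominated convergence and the continuity of $V$.
\end{proof}

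Consequently, the set of optimal initial vaccination rates,
\[
\mathcal A(x):=\{u(0):\ u\text{ is optimal for }x\},
\]
is nonempty and compact. We come to our main result.

\begin{theorem}[Necessary and Sufficient Verification Theorem]\label{thm:ver}
Let $r>0$ and let Assumption \ref{ass:C} hold.
\begin{enumerate}
\item If $v_1$ is a bounded viscosity subsolution and $v_2$ a bounded viscosity supersolution of \eqref{eq:HJB}, then $v_1\le V\le v_2$ on $\M$.
\item Let $v$ be a bounded viscosity solution of \eqref{eq:HJB}. Then $v=V$, and for every $x\in\M$ the limits
\[
\Phi^\pm(x):=\lim_{h\to0^\pm}U^\star\Big(x,\frac{v(x+he_1)-v(x)}h\Big)
\]
exist. Moreover, $\Phi^+(x)=\min\mathcal A(x)$ and $\Phi^-(x)=\max\mathcal A(x)$.
\item For $x\in\M$, $u\in\mathcal U$ and $X=X^{x,u}$, the following are equivalent:
\begin{itemize}
\item[(a)] $u$ is optimal for $x$;
\item[(b)] $u(t)\in\{\Phi^+(X(t)),\Phi^-(X(t))\}$ for a.e.\ $t\ge0$;
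\item[(c)] $u$ has a continuous version, and $u(t)=\Phi^+(X(t))=\Phi^-(X(t))$ for all $t>0$.
\end{itemize}
\item For every $x\in\M$ and either choice of sign, the closed-loop equation
\begin{equation}\label{eq:CL}
X'(t)=b\big(X(t),\Phi^\pm(X(t))\big),\qquad X(0)=x,
\end{equation}
has a $C^1$ solution that satisfies it at every $t\ge0$. Its locally absolutely continuous solutions are exactly the optimal trajectories from $x$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1.} Let $v_1,v_2$ be as in (1) and let $\eps>0$. By \eqref{eq:barrier}, $\mathcal H(x,\pi+\eps D\psi)\le\mathcal H(x,\pi)+\eps\kappa$ for all $\pi$. Hence $v_1^\eps:=v_1-\eps(\psi+\kappa/r)$ is a subsolution and $v_2^\eps:=v_2+\eps(\psi+\kappa/r)$ is a supersolution. Since $\psi\to\infty$ at $\partial\M$, the function
\[
v_1^\eps(x)-v_2^\eps(x')-n|x-x'|^2
\]
attains its maximum at a point $(x_n,x_n')$ of a compact subset of $\M^2$ that does not depend on $n$. As usual, $n|x_n-x_n'|^2\to0$. With $\pi_n:=2n(x_n-x_n')$ and a constant $k$,
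\[
r\sup_\M(v_1^\eps-v_2^\eps)\le\mathcal H(x_n,\pi_n)-\mathcal H(x_n',\pi_n)\le k(1+|\pi_n|)|x_n-x_n'|\to0 .
\]
Letting $\eps\to0$ gives $v_1\le v_2$. Since $V$ is a bounded solution, (1) follows, and so does $v=V$ in (2).

\smallskip
\emph{Step 2.} Fix $x\in\M$ and $\sigma\in\{-1,1\}$. Let $x_n\to x$, and let $u_n$ be optimal for $x_n$ and converge locally uniformly, with $u_n(0)\to\alpha$. Let $x_n'=x_n+h_ne_1$, where $h_n\to0$ and $\sigma h_n>0$. We claim that
\begin{equation}\label{eq:claim}
\frac{V(x_n')-V(x_n)}{h_n}\to\zeta\quad\Longrightarrow\quad\sigma\big(U^\star(x,\zeta)-\alpha\big)\le0 .
\end{equation}
Take any $w\in U$ with $\sigma(w-\alpha)>0$, and set $\tau_n:=h_n/(s(w-\alpha))>0$. Since $b(x,w)=b(x,\alpha)-s(w-\alpha)e_1$,
\[
X^{x_n',w}(\tau_n)=x_n+\tau_nb(x,\alpha)+o(\tau_n)=X^{x_n,u_n}(\tau_n)+o(\tau_n).
\]
Use \eqref{eq:dpp} with $T=\tau_n$, as an inequality for $(x_n',w)$ and as an equality for $(x_n,u_n)$. Since $V$ is locally Lipschitz,
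\[
V(x_n')-V(x_n)\le\tau_n\big(C(x,w)-C(x,\alpha)\big)+o(\tau_n).
\]
Dividing by $\tau_n$, we find $C(x,\alpha)-\alpha s\zeta\le C(x,w)-ws\zeta$. So $w$ is not the unique minimizer $U^\star(x,\zeta)$, and \eqref{eq:claim} is proved.

Now let $h_n\downarrow0$ be such that $(V(x+h_ne_1)-V(x))/h_n$ has a limit $\zeta$. Applying \eqref{eq:claim} with $x_n\equiv x$ and $\sigma=1$, we get $U^\star(x,\zeta)\le\alpha$ for every $\alpha\in\mathcal A(x)$. Next apply it with $x_n=x+h_ne_1$, $x_n'=x$ and $\sigma=-1$, along a subsequence given by Proposition \ref{prop:cont}. The difference quotients are the same, so $U^\star(x,\zeta)\ge\alpha$ for some $\alpha\in\mathcal A(x)$. Thus $U^\star(x,\zeta)=\min\mathcal A(x)$. The difference quotients are bounded and $U^\star$ is continuous, so $\Phi^+(x)$ exists and equals $\min\mathcal A(x)$. For $h_n\uparrow0$ both inequalities are reversed, which gives $\Phi^-(x)=\max\mathcal A(x)$.

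\smallskip
\emph{Step 3.} Assume (a) and let $t>0$. Follow $u$ up to time $t$, and then any control that is optimal for $X(t)$. The result is optimal for $x$, so by Proposition \ref{prop:cont} it has no jump at $t$. Hence $\mathcal A(X(t))=\{u(t)\}$, and (c) follows from (2). Clearly (c) implies (b).

Assume (b). The maps $X$ and $V\circ X$ are locally Lipschitz. For a.e.\ $t$, both are differentiable at $t$, $X'(t)=b(X(t),u(t))$, and $u(t)\in\mathcal A(X(t))$. For such a $t$, let $(\hat X,\hat u)$ be optimal from $X(t)$ with $\hat u(0)=u(t)$. Since $\hat u$ is continuous, $\hat X(h)=X(t+h)+o(h)$ as $h\downarrow0$. Therefore
\[
e^{-rh}V(X(t+h))=e^{-rh}V(\hat X(h))+o(h)=V(X(t))-hC(X(t),u(t))+o(h).
\]
So $\big(e^{-rt}V(X(t))\big)'=-e^{-rt}C(X(t),u(t))$ a.e. Integrating over $[0,\infty)$ gives $V(x)=J(x;u)$, which is (a).

\smallskip
\emph{Step 4.} By (2), there is an optimal control with $u(0)=\Phi^\pm(x)$. By (c), its trajectory is $C^1$ and satisfies \eqref{eq:CL} at every $t\ge0$. The maps $\Phi^\pm$ are Borel, being pointwise limits of continuous functions, so the last assertion follows from (3).
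\end{proof}

\begin{remark}
Where the one-sided derivatives $\partial_s^\pm v$ exist, $\Phi^\pm=U^\star(\cdot,\partial^\pm_sv)$. For a semiconcave solution, condition (b) is thus exactly the feedback condition of \cite[Theorem 3.3]{FFT}. That theorem also bounds the cost of the feedback generated by a semiconcave supersolution. For functions that are only supersolutions we claim nothing beyond (1).
\end{remark}

To study uniqueness in \eqref{eq:CL} we need second-order regularity. Since $C$ need not be differentiable in $w$, we leave the values of an optimal control unchanged and perturb only the times at which they are used.

\begin{theorem}\label{thm:sc}
Let Assumptions \ref{ass:C} and \ref{ass:SC} hold. For every $r>0$, the function $W$ is semiconcave on $\D$, with a constant that may depend on $r$. In particular, $V$ is locally semiconcave on $\M$.
\end{theorem}

\begin{proof}
\emph{Step 1.} Call $(T,\theta)$ a \emph{clock} if $T>0$, $\theta\in L^\infty(0,T;\R^2)$ and $\int_0^T\theta\d t=0$. For $(x,u)\in\overline\M\times\mathcal U$ and $X=X^{x,u}$, let the matrix $\Xi$ solve
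\[
\Xi'=A(X,u)\,\Xi+B(X,u)\,\theta^\top,\qquad\Xi(0)=\mathrm{Id},
\]
and let $E$ be the solution for $\theta=0$. Let $\mathcal O$ be the closure in $\overline\M\times\mathcal U$ of the set of pairs $(x,u)$ with $u$ optimal for $x\in\M$. We claim that each $(x,u)\in\mathcal O$ has a clock for which, in operator norm,
\begin{equation}\label{eq:contr}
e^{-rT}\|\Xi(T)\|^2<\tfrac12 .
\end{equation}

If $i=0$, then $I\equiv0$. For each solution of $\xi'=A\xi$, the component $\xi_1$ then decays exponentially and $\xi_2'=\beta\xi_1$. So $E$ is bounded, and we take $\theta=0$ and $T$ large.

If $i>0$ and $u$ is constant, then by Lemma \ref{lem:dyn}(a) the matrix $A(X(t),u)$ converges to a matrix with negative trace and nonnegative determinant. The eigenvalues of the limit have nonpositive real part, so $\|E(t)\|=O(e^{rt/4})$. Again we take $\theta=0$ and $T$ large.

Finally, let $i>0$ and let $u$ be nonconstant. For every $t>0$ we have $X(t)\in\M$, and $u(t+\cdot)$ is optimal for $X(t)$, because $J$ is lower semicontinuous and $V$ is continuous. So $u$ is continuous on $(0,\infty)$. Choose $T$ such that $u$ is not constant on $(0,T)$. We show that the linear map
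\[
L^\infty(0,T)\ni\omega\longmapsto\Big(\int_0^T\omega\,E^{-1}B(X,u)\d t,\ \int_0^T\omega\d t\Big)\in\R^3
\]
is onto. Otherwise there is a nonzero solution $P=(p,q)$ of $P'=-A^\top P$ for which
\[
\langle P,B(X,u)\rangle=\langle P,B(X,0)\rangle-upS
\]
is constant on $(0,T)$. On the set $\{p\ne0\}$ this identity shows that $u$ is $C^1$, and differentiating it gives $u'pS=0$. The zeros of $p$ are isolated, since $p'=-\beta q\neq0$ there. So $u$ is constant on $(0,T)$, a contradiction. We can therefore choose a clock with $\int_0^TE^{-1}B\,\theta^\top\d t=-\mathrm{Id}$, and then $\Xi(T)=0$. This proves the claim.

For a fixed clock, $\Xi(T)$ is continuous in $(x,u)$, because $A$ and $B$ are affine in the control. Since $\mathcal O$ is compact, finitely many clocks suffice for \eqref{eq:contr} on all of $\mathcal O$. Let $T_0>0$ be the shortest of their horizons.

\smallskip
\emph{Step 2.} Let $z\in\D$, let $u$ be optimal for the corresponding $x$, and let $(T,\theta)$ be one of these clocks for which \eqref{eq:contr} holds. The constants $h_0>0$ and $k$ below, and those in the symbols $O(\cdot)$, do not depend on $z$ or $u$. For $|h|\le h_0$, with $h_0$ small, the map
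\[
\tau_h(t):=t+\int_0^t\langle\theta(t'),h\rangle\d t'
\]
is an increasing bi-Lipschitz bijection of $[0,T]$. If $z+h\in\D$, let $Z_h(t)$ be the position at time $\tau_h(t)$ of the path starting at $z+h$ with control $u\circ\tau_h^{-1}$. Let $X_h(t)$ be the same point in the variables $(s,i)$. Then
\[
Z_h'=\big(1+\langle\theta,h\rangle\big)B(X_h,u),\qquad Z_h(0)=z+h .
\]
The field $B$ and each of its $z$-derivatives are bounded on $\D\times U$. Hence the first and second derivatives of $Z_h(t)$ and $X_h(t)$ with respect to $h$ are uniformly bounded, and $D_hZ_h(t)=\Xi(t)$ at $h=0$. With $\rho_h:=e^{-r\tau_h}\tau_h'$ and $C_h:=C(X_h,u)$, a change of variables in \eqref{eq:dpp} gives
\begin{equation}\label{eq:tc}
W(z+h)\le\int_0^T\rho_hC_h\d t+e^{-rT}W(Z_h(T)),
\end{equation}
with equality for $h=0$.

Let $z\pm h\in\D$. We have
\[
\rho_hC_h+\rho_{-h}C_{-h}-2\rho_0C_0=\rho_0(C_h+C_{-h}-2C_0)+\sum_\pm(\rho_{\pm h}-\rho_0)(C_{\pm h}-C_0)+(\rho_h+\rho_{-h}-2\rho_0)C_0 .
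\]
Here $X_{\pm h}-X_0=O(|h|)$ and $X_h+X_{-h}-2X_0=O(|h|^2)$, and likewise for $\rho$. Since $C$ is bounded, Lipschitz and semiconcave in $x$, the right-hand side is at most $k|h|^2$. Put
\[
z':=\tfrac12\big(Z_h(T)+Z_{-h}(T)\big),\qquad h':=\tfrac12\big(Z_h(T)-Z_{-h}(T)\big).
\]
Then $z'=Z_0(T)+O(|h|^2)$ and $h'=\Xi(T)h+O(|h|^2)$. By Theorem \ref{thm:lip}, $W(z')-W(Z_0(T))=O(|h|^2)$. After increasing $k$ and decreasing $h_0$, we get from \eqref{eq:tc} and \eqref{eq:contr}
\begin{equation}\label{eq:rec}
\Delta_hW(z)\le k|h|^2+e^{-rT}\Delta_{h'}W(z'),\qquad e^{-rT}|h'|^2\le\tfrac34|h|^2 .
\end{equation}

\smallskip
\emph{Step 3.} Let $k':=\max\{4k,\,2K/(rh_0^2)\}$ and
\[
N:=\sup\big\{\Delta_hW(z)-k'|h|^2:\ z\pm h\in\D\big\}\in[0,2K/r].
\]
For $|h|>h_0$ the expression in braces is nonpositive. For $|h|\le h_0$, by \eqref{eq:rec}, it is at most
\[
(k-k')|h|^2+e^{-rT}\big(N+k'|h'|^2\big)\le e^{-rT_0}N .
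\]
Thus $N\le e^{-rT_0}N$, so $N=0$ and $W$ is semiconcave. Since $W$ is also Lipschitz, $V(s,i)=W(s,\log i)$ is locally semiconcave.
\end{proof}

\begin{theorem}\label{thm:uniq}
Let $r>0$, let Assumptions \ref{ass:C} and \ref{ass:SC} hold, and let $U^\star$ be locally Lipschitz on $\M\times\R$. Let $\mathcal N\subset\M$ be the set of states with more than one optimal control or, equivalently, more than one solution of \eqref{eq:CL}.
\begin{itemize}
\item[(a)] $\mathcal N$ has Lebesgue measure zero.
\item[(b)] If $D_xC$ exists and is locally Lipschitz on $\M\times U$, then $\mathcal N$ contains no point of differentiability of $V$, and is covered by countably many Lipschitz curves.
\end{itemize}
\end{theorem}

\begin{proof}
Since $S>0$, a trajectory determines its control. Let $(X,u)$ be optimal from $x$, and fix $T>0$. For $t\in[0,T]$, the maps $F_t(x'):=X^{x',u}(t)$ are diffeomorphisms near $x$. They and their inverses are bounded in $C^2$ on balls of fixed radius, uniformly in $t$. By \eqref{eq:dpp},
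\begin{equation}\label{eq:prop}
e^{-rt}V(F_t(x'))\ge V(x')-\int_0^te^{-r\tau}C\big(F_\tau(x'),u(\tau)\big)\d\tau,
\end{equation}
with equality at $x'=x$.

(a) By Theorem \ref{thm:sc} and Alexandrov's theorem, $V$ has a second-order Taylor expansion at almost every point. Let $x$ be such a point. The integral in \eqref{eq:prop} is Lipschitz and semiconcave in $x'$, uniformly in $t\le T$. So the right-hand side is touched from below at $x$ by a paraboloid, with coefficients bounded uniformly in $t$. Composing with $F_t^{-1}$, we see that the same holds for $V$ at $X(t)$. By semiconcavity, $V$ is then differentiable at $X(t)$, and there are $\rho,k>0$ with
\[
\big|V(x')-V(X(t))-\langle DV(X(t)),x'-X(t)\rangle\big|\le k|x'-X(t)|^2\quad\text{if }|x'-X(t)|\le2\rho,\ t\le T .
\]
For $0<h:=|x'-X(t)|\le\rho$, semiconcavity also gives
\[
\frac{V(x'+he_1)-V(x')}h-kh\le\partial_s^+V(x')\le\frac{V(x')-V(x'-he_1)}h+kh .
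\]
Hence $|\partial_s^+V(x')-V_s(X(t))|\le6kh$. Since $U^\star$ is locally Lipschitz, $|\Phi^+(x')-\Phi^+(X(t))|\le k'|x'-X(t)|$ for these $x'$, with $k'$ independent of $t\le T$. By Gronwall's lemma, every solution of \eqref{eq:CL} with the sign $+$ coincides with $X$ on $[0,T]$. As $T$ is arbitrary, $x\notin\mathcal N$.

(b) Let $V$ be differentiable at $x$. By \eqref{eq:prop}, $V$ has a subgradient at $X(t)$. Being locally semiconcave, it is differentiable there. Differentiating \eqref{eq:prop} at $x'=x$, we find that $\pi(t):=DV(X(t))$ satisfies
\[
e^{-rt}DF_t(x)^\top\pi(t)=DV(x)-\int_0^te^{-r\tau}DF_\tau(x)^\top D_xC(X(\tau),u(\tau))\d\tau .
\]
Together with Theorem \ref{thm:ver}(3), this yields
\[
X'=b(X,u),\qquad\pi'=r\pi-D_xb(X,u)^\top\pi-D_xC(X,u),\qquad u=U^\star(X,\pi_s).
\]
This is a locally Lipschitz system for $(X,\pi)$ with initial value $(x,DV(x))$, so $x\notin\mathcal N$. Finally, the set where a locally semiconcave function of two variables is not differentiable is covered by countably many Lipschitz curves \cite[Section 4.1]{CS}.
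\end{proof}

\begin{remark}
The hypothesis on $U^\star$ is condition (i) of \cite[Proposition 3.5]{FFT}. Condition (ii) of that proposition, a one-sided bound on a derivative of the unknown feedback, is not needed here. Moreover, uniqueness holds among all solutions of \eqref{eq:CL}, and not only among Regular Lagrangian Flows. We neither use nor claim the compression bound that enters the definition of such flows.
\end{remark}

Since the constant in Theorem \ref{thm:lip} does not depend on $r$, we can also let $r\to0$. We do so when full vaccination cannot eradicate the disease, and we write $V_r$ for $V$.

\begin{corollary}\label{cor:erg}
Let Assumption \ref{ass:C} hold and let $\beta\eta>\gamma(\eta+\Ub)$. As $r\downarrow0$, the functions $rV_r$ converge locally uniformly on $\M$ to a constant $\bar c$, and
\[
\bar c=\min_{u\in\mathcal U}\ \liminf_{T\to\infty}\frac1T\int_0^TC\big(X^{x,u}(t),u(t)\big)\d t\qquad\text{for every }x\in\M .
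\]
\end{corollary}

\begin{proof}
Fix $x_0\in\M$ and let $r_n\downarrow0$. By Theorem \ref{thm:lip}, along a subsequence and locally uniformly, $r_nV_{r_n}$ tends to a constant $\bar c$ and $V_{r_n}-V_{r_n}(x_0)$ tends to a function $v$ that is Lipschitz in $(s,\log i)$. Passing to the limit in \eqref{eq:dpp} gives
\[
v(x)+\bar c\,T\le\int_0^TC(X^{x,u},u)\d t+v(X^{x,u}(T))\qquad\text{for all }u\text{ and }T .
\]
By lower semicontinuity of the integral, equality holds for all $T$ if $u$ is a weak$^*$ cluster point of controls that are optimal for $V_{r_n}(x)$. The hypothesis says that $\iota_{\Ub}>0$, so $v$ is bounded along every trajectory by Lemma \ref{lem:dyn}(b). Dividing by $T$ gives the formula for $\bar c$. In particular, $\bar c$ does not depend on the subsequence.
\end{proof}

\section{A Case Study and Two Counterexamples}\label{sec:cases}

\subsection{Quadratic costs}

The case study of \cite{FFT} has $C(s,i,w)=\frac12\big(c_1i^2+c_2(ws)^2\big)$ with $c_1,c_2>0$. Its baseline weekly rates are $\beta=0.7$, $\gamma=1/3$ and $r=0.005/52$. The Lipschitz constant of $b$ is at least $\beta-\gamma$, which is more than $3000\,r$, so estimates based on a dominating discount rate do not apply.

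On the other hand, all the hypotheses of Theorems \ref{thm:ver}, \ref{thm:sc} and \ref{thm:uniq} hold, for all positive values of the parameters. Hence a policy is optimal exactly when
\[
u(t)=\min\Big\{\Ub,\ \max\Big\{0,\ \frac{\partial_s^+V(S(t),I(t))}{c_2S(t)}\Big\}\Big\}\qquad\text{for a.e. }t\ge0 .
\]
Such a policy exists from every state in $\M$ and is continuous in time. It is unique for all initial states outside countably many Lipschitz curves.

\subsection{The logarithm cannot be removed}

\begin{proposition}\label{prop:ex1}
Let $0<r\le\beta-\gamma$ and $C(s,i,w)=s+w/\eta+w^2$. Then Assumptions \ref{ass:C} and \ref{ass:SC} hold, but $V$ is neither Lipschitz nor semiconcave on $\M$. Thus \eqref{eq:HJB} has no bounded viscosity solution that is semiconcave on all of $\M$.
\end{proposition}

\begin{proof}
Fix $s\in(0,1)$ and let $v_0(s):=(s+\eta/r)/(r+\eta)$. Integrating the derivative of $e^{-rt}v_0(S(t))$, we get
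\[
J(x;u)-v_0(s)=\int_0^\infty e^{-rt}\Big(\frac u\eta+u^2-\frac{uS}{r+\eta}-\frac{(\beta S+\eta)I}{r+\eta}\Big)\d t .
\]
The first three terms have a nonnegative sum, which vanishes for $u\equiv0$. Since $I(t)\le\min\{1,ie^{\beta t}\}$ for every control, $V(s,i)\to v_0(s)$ as $i\downarrow0$. The choice $u\equiv0$ also gives
\[
\frac{V(s,i)-v_0(s)}i\le-\frac\eta{r+\eta}\int_0^\infty e^{-rt}\,\frac{I^{x,0}(t)}i\d t .
\]
As $i\downarrow0$, we have $S^{x,0}(t)\to1-(1-s)e^{-\eta t}$, so $I^{x,0}(t)/i$ has a limit that is at least $e^{(\beta-\gamma)t-\beta/\eta}$. By Fatou's lemma the left-hand side tends to $-\infty$. Hence $V$ is not Lipschitz. If $V(s,i)-ki^2$ were concave in $i$, then $(V(s,i)-ki^2-v_0(s))/i$ would be nonincreasing in $i$, and so bounded below near $0$. Hence $V$ is not semiconcave. The last claim follows from Theorem \ref{thm:ver}(1).
\end{proof}

\subsection{The exceptional set cannot be removed}

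\begin{proposition}\label{prop:ex2}
Let $\beta>\gamma$ and $r>0$. There is a cost satisfying Assumptions \ref{ass:C} and \ref{ass:SC}, with $U^\star$ locally Lipschitz, for which $\mathcal N$ contains a smooth closed curve with two points removed.
\end{proposition}

\begin{proof}
Choose $\bar\imath$ with $\max\{0,\iota_{\Ub}\}<\bar\imath<\iota_0$. Then $\bar x:=(s_*,\bar\imath)\in\M$. Let $L(x):=(s-s_*)^2+\log^2(i/\bar\imath)$, and define $\bar u$ near $\bar x$ by
\[
b_1(x,\bar u(x))=-\beta\log(i/\bar\imath).
\]
Then $\langle b(x,\bar u(x)),DL(x)\rangle=0$ and $\bar u(\bar x)\in(0,\Ub)$. For small $\delta>0$, we can extend $\bar u$ from $\{L\le4\delta\}\subset\M$ to a smooth function on $\R^2$ with values in a compact subinterval of $(0,\Ub)$. For small $\eps>0$, set
\[
\chi:=\max\{0,\ \delta-|L-2\delta|\},\qquad v:=\eps\chi^3,
\]
\[
C(x,w):=\tfrac12(w-\bar u(x))^2+rv(x)+18\eps^2s^2(s-s_*)^2\chi(x)^4 .
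\]
Off the curve $\Gamma:=\{L=2\delta\}$, the functions $v$ and $C(\cdot,w)$ are $C^2$. Near $\Gamma$, each is the minimum of two smooth functions. So they are Lipschitz and semiconcave, uniformly in $w$. The minimizer $U^\star(x,\pi_s)$ is the projection of $\bar u(x)+s\pi_s$ onto $U$, which is locally Lipschitz.

Off $\Gamma$, the last term of $C$ equals $\frac12s^2v_s^2$, and $\langle b(x,\bar u),Dv\rangle=0$. For small $\eps$ we have $\bar u+sv_s\in U$, and so
\[
\mathcal H(x,Dv)=\min_{w\in U}\big\{\tfrac12(w-\bar u)^2-(w-\bar u)sv_s\big\}+rv+\tfrac12s^2v_s^2=rv .
\]
On $\Gamma$, the set $D^-v$ is empty and $D^+v$ is the segment joining the two one-sided gradients. As $\mathcal H(x,\cdot)$ is concave, $v$ is a viscosity solution. By Theorem \ref{thm:ver}, $v=V$ and $\Phi^\pm=\bar u+s\,\partial_s^\pm v$. These two optimal initial rates differ at every point of $\Gamma$ with $s\ne s_*$.
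\end{proof}

\section{Conclusions}\label{sec:concl}

For bounded continuous costs that are Lipschitz in the state and strictly convex in the vaccination rate, the HJB feedback describes all optimal policies of the SIRS problem, from every interior state and at every positive discount rate. The regularity behind this result comes from the structure of the epidemic dynamics, which is why the Lipschitz constant does not deteriorate as $r\to0$.

Some questions remain open. Our constant $\Lambda$ is obtained by compactness, and an explicit value would be useful for numerical error bounds. We do not know whether the semiconcavity constant can be chosen independently of $r$, nor whether $\mathcal N$ is empty for quadratic costs. Finally, the argument of the Appendix is planar, so models with more compartments will need other ideas.

\appendix

\section{Technical Results}

We write $a:=\beta I+\eta+u$, so that $\eta\le a\le\bar a:=\beta+\eta+\Ub$. The first result describes the bounded abnormal extremals.

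\begin{lemma}\label{lem:abn}
Let $(X,u,P)$ be a $0$-extremal with $I(0)>0$, and let $P$ be bounded and not identically zero. Then $p$ has a constant sign $\sigma\in\{-1,1\}$ for large $t$. For a.e.\ large $t$ we have $u(t)=w$, where $w=\Ub$ if $\sigma=1$ and $w=0$ if $\sigma=-1$. Moreover, $\iota_w\le0$ and $I(t)\to0$.
\end{lemma}

\begin{proof}
After a shift of time, $X$ lies in $\M$. Since $P'=-A^\top P$, the vector $P$ never vanishes. By \eqref{eq:ham} and continuity, $\min_{w}\langle P,B(X,w)\rangle=0$ for all $t$, and $u$ attains this minimum a.e. Thus $u=\Ub$ a.e.\ on $\{p>0\}$ and $u=0$ a.e.\ on $\{p<0\}$. In particular $up=\Ub\max\{p,0\}$, so $p$ is $C^1$. At a zero of $p$ we have $p'=-\beta q\ne0$ and $q(\beta S-\gamma)=0$. So the zeros of $p$ are isolated, $p$ changes sign at each of them, and $S=s_*$ there.

In Steps 1--3 we suppose that $p$ has infinitely many zeros $t_0<t_1<\cdots$ and reach a contradiction. Put $I_j:=I(t_j)$ and $q_j:=|q(t_j)|>0$. On the $j$-th \emph{arc} $[t_j,t_{j+1}]$ the control is a constant $w_j$, equal in turn to $0$ and $\Ub$.

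\smallskip
\emph{Step 1.} On an arc, $B=(S',Y')$ solves $B'=AB$. So either the arc is \emph{stationary}, with $X\equiv(s_*,\iota_{w_j})$, or $B$ does not vanish on it. In the second case $\langle P,B\rangle=0$ gives
\begin{equation}\label{eq:lambda}
(p,q)=\lambda\,(Y',-S')
\end{equation}
with a nowhere vanishing $C^1$ function $\lambda$ on the closed arc. Then $Y'\ne0$ inside the arc, and $S'=(\gamma+\eta)(\iota_{w_j}-I)\ne0$ at its ends. So the arc is of one of two types:
\begin{align*}
&\text{\emph{rising}:}&&S>s_*\text{ inside the arc},&&I_j<\iota_{w_j}<I_{j+1};\\
&\text{\emph{falling}:}&&S<s_*\text{ inside the arc},&&I_j>\iota_{w_j}>I_{j+1}.
\end{align*}
In particular, the type of an arc is determined by the sign of $\iota_{w_j}-I_j$.

Recall that $\iota_{\Ub}<\iota_0$. A rising or stationary arc with control $0$ ends with $I\ge\iota_0$, so it is followed by a falling arc with control $\Ub$. A falling or stationary arc with control $\Ub$ ends with $I\le\iota_{\Ub}$, so it is followed by a rising arc with control $0$. If one of these situations ever occurs, then all later arcs rise with control $0$ or fall with control $\Ub$. If neither occurs, then all arcs rise with control $\Ub$ or fall with control $0$. Discarding finitely many arcs, we may therefore assume that rising and falling arcs alternate. Since each $t_j$ then separates two arcs with different controls and different types, all troughs $I_j$ lie below $\iota_{\Ub}$ and all peaks lie above $\iota_0$. It follows that $0<\iota_{\Ub}<\iota_0<1$ and $\gamma<\beta$.

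Consider two arcs of the same type. They are orbits of the same autonomous system, so they coincide or are disjoint. They lie on the same side of the line $s=s_*$, have their ends on it, and are graphs over $i$-intervals that contain $[\iota_{\Ub},\iota_0]$. Hence they coincide or are strictly nested. This shows that
\[
\operatorname{sgn}(I_{j+3}-I_{j+1})=-\operatorname{sgn}(I_{j+2}-I_j),
\]
so the sequences $(I_{2j})$ and $(I_{2j+1})$ are monotone. They are bounded away from zero by Lemma \ref{lem:dyn}(b). Therefore
\begin{equation}\label{eq:width}
d_j:=|\log I_{j+1}-\log I_j|\longrightarrow d_\infty\in(0,\infty).
\end{equation}

\smallskip
\emph{Step 2.} Fix an arc and write $w=w_j$. In this step we use only the linear relations \eqref{eq:adj} and \eqref{eq:lambda}, so we may replace $P$ by $-P$ and assume $\lambda>0$. From $p=\lambda Y'$ and $Y''=\beta S'$ we get $p'=\lambda'Y'-\beta q$. Comparison with \eqref{eq:adj} gives $\lambda'=a\lambda$. Let $\mu:=(\beta S+\eta)\lambda>0$. By \eqref{eq:lienard} and \eqref{eq:adj},
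\begin{equation}\label{eq:mu}
q=\mu\big(I-\phi_w(S)\big),\qquad q'=\mu I',\qquad\frac{\mu'}\mu=\eta+w+\beta\phi_w(S)=\frac{\eta(\beta+\eta+w)}{\beta S+\eta}\ge\eta .
\end{equation}
Since $G(S)$ vanishes at both ends of the arc, \eqref{eq:lienard} and \eqref{eq:mu} give
\begin{equation}\label{eq:mean}
\int_{t_j}^{t_{j+1}}qY'\d t=-\int_{t_j}^{t_{j+1}}\mu\,\big(G(S)\big)'\d t=\int_{t_j}^{t_{j+1}}\mu'\,G(S)\d t\ge0 .
\end{equation}

Let $[m,M]$ be the range of $I$ on the arc. Let $Q:=q$ on a rising arc and $Q:=-q$ on a falling arc, and regard $Q$ as a function of $i=I(t)\in[m,M]$. By \eqref{eq:mu} and \eqref{eq:mean},
\[
Q(I_j)=-q_j,\qquad Q(I_{j+1})=q_{j+1},\qquad\int_m^MQ(i)\,\frac{\mathrm di}i\ge0 .
\]
Moreover, $|I'|\le\beta$ and $q_j=\mu(t_j)|I_j-\iota_w|\le\mu(t_j)\le\mu$. Hence, on $(m,M)$,
\[
\frac{\mathrm d^2Q}{\mathrm di^2}=\frac{\mu'}{|I'|}\ge\frac\eta\beta\,q_j .
\]
Consequently
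\[
Q(i)\le Q(M)\,\frac{i-m}{M-m}+Q(m)\,\frac{M-i}{M-m}-\frac{\eta q_j}{2\beta}(i-m)(M-i).
\]
Integrate this against $\mathrm di/i$. In the last term use $1/i\ge1$ and $M-m\ge\iota_0-\iota_{\Ub}$. Since $\log(M/m)=d_j$, we obtain
\begin{equation}\label{eq:key}
0\le Q(M)\,\alpha_+(d_j)+Q(m)\,\alpha_-(d_j)-c_0q_j,
\end{equation}
where
\[
\alpha_+(d):=1-\frac d{e^d-1},\qquad\alpha_-(d):=\frac d{1-e^{-d}}-1,\qquad c_0:=\frac{\eta\,(\iota_0-\iota_{\Ub})^3}{12\beta}>0 .
\]
The functions $\alpha_\pm$ are positive and continuous on $(0,\infty)$.

\smallskip
\emph{Step 3.} Inequality \eqref{eq:key} says that
\[
\frac{q_{j+1}}{q_j}\ge\frac{\alpha_-(d_j)+c_0}{\alpha_+(d_j)}\ \text{ on rising arcs},\qquad
\frac{q_{j+1}}{q_j}\ge\frac{\alpha_+(d_j)+c_0}{\alpha_-(d_j)}\ \text{ on falling arcs}.
\]
The two types alternate, so by \eqref{eq:width}
\[
\liminf_{j\to\infty}\frac{q_{j+2}}{q_j}\ge\Big(1+\frac{c_0}{\alpha_+(d_\infty)}\Big)\Big(1+\frac{c_0}{\alpha_-(d_\infty)}\Big)>1 .
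\]
This contradicts the boundedness of $P$.

\smallskip
\emph{Step 4.} Thus $p$ has finitely many zeros, and $u$ is eventually the constant $w$ of the statement. Suppose that $\iota_w>0$. By Lemma \ref{lem:dyn}(a), $A(X(t),w)$ converges to a matrix with negative trace and positive determinant, so every solution of $\xi'=A\xi$ tends to zero. But $\langle P,\xi\rangle$ is constant and $P$ is bounded. This forces $P\equiv0$, a contradiction. Hence $\iota_w\le0$, and $I(t)\to0$ by Lemma \ref{lem:dyn}(a).
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:adj}]
If $P$ vanishes for large $t$, then \eqref{eq:adj} gives
\begin{equation}\label{eq:rep}
p(t)=\int_t^\infty e^{-\int_t^\tau a}\big(\beta q(\tau)+f(\tau)\big)\d\tau .
\end{equation}
So $\sup|p|\le(\beta\sup|q|+\eps)/\eta$, and it is enough to bound $\sup|q|$ by a multiple of $\eps$. Suppose that no such bound holds. Dividing $P$ by $\max|q|$, and restarting the time at the last point where this maximum is attained, we obtain $\eps_n$-extremals $(X_n,u_n,P_n)$ with
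\begin{equation}\label{eq:norm}
\eps_n\to0,\qquad|q_n(0)|=1>|q_n(t)|\ \text{ for }t>0,\qquad P_n(t)=0\ \text{ for large }t .
\end{equation}
The $P_n$ are uniformly bounded and uniformly Lipschitz, and $|q_n'|\le kI_n$ for a constant $k$.

\smallskip
\emph{Step 1.} We first look at times when $I_n$ is small. Since $I_n(t+\tau)\le I_n(t)e^{\beta\tau}$,
\[
|q_n(t+\tau)-q_n(t)|\le\min\big\{2,\ kI_n(t)e^{\beta\tau}/\beta\big\}.
\]
Inserting this in \eqref{eq:rep}, we get
\[
p_n(t)\operatorname{sgn}q_n(t)\ge\frac\beta{\bar a}|q_n(t)|-\frac{\eps_n}\eta-\beta\int_0^\infty e^{-\eta\tau}\min\big\{2,\ kI_n(t)e^{\beta\tau}/\beta\big\}\d\tau .
\]
The integral tends to zero with $I_n(t)$, by dominated convergence. Put $c:=\beta/(2\bar a)$. For each $\nu\in(0,1)$ there is thus $\delta_\nu>0$ such that, for all large $n$ and a.e.\ $t$,
\begin{equation}\label{eq:small}
I_n(t)\le\delta_\nu,\ \ |q_n(t)|\ge\nu\quad\Longrightarrow\quad p_n(t)\operatorname{sgn}q_n(t)\ge c\nu,\ \ |q_n|'(t)\ge0 .
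\end{equation}
The last inequality holds because $|q_n|'\ge I_n(\eta c\nu-\eps_n)$ by \eqref{eq:adj}. In particular $I_n(0)\ge\delta_{1/2}$ for large $n$. Otherwise $|q_n|$ would be nondecreasing near $t=0$, contrary to \eqref{eq:norm}.

\smallskip
\emph{Step 2.} Along a subsequence, $u_n\to u$ weakly$^*$ and $(X_n,P_n)\to(X,P)$ locally uniformly. The relations \eqref{eq:state}, \eqref{eq:adj} and \eqref{eq:ham} are affine in $u$, so $(X,u,P)$ is a $0$-extremal. It has $P$ bounded, $|q(0)|=1$ and $I(0)>0$. Let $\sigma$ and $w$ be given by Lemma \ref{lem:abn}.

For large $t$ the function $\sigma q$ is increasing, by \eqref{eq:adj}. If it stayed nonpositive, we would have $(\sigma p)'\ge\eta\,\sigma p>0$, and $p$ would be unbounded. So there are $\nu\in(0,1)$ and $t_*$ such that, with $\delta:=\delta_\nu$,
\[
\sigma q>\nu\quad\text{and}\quad I<\delta\qquad\text{on }[t_*,\infty).
\]
For large $n$ we then have $\sigma q_n(t_*)>\nu$ and $I_n(t_*)<\delta$. By \eqref{eq:small}, the inequalities $\sigma q_n>\nu$ and $\sigma p_n\ge c\nu$ persist after $t_*$ for as long as $I_n\le\delta$. Since $q_n$ eventually vanishes, there is a first time $T_n>t_*$ with $I_n(T_n)=\delta$. At that time $I_n'\ge0$, that is,
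\begin{equation}\label{eq:exit}
S_n(T_n)\ge s_* .
\end{equation}
Also $T_n\to\infty$, because $I_n\to I$ locally uniformly.

\smallskip
\emph{Step 3.} Almost everywhere on $[t_*,T_n]$, the sign of $p_n$ and \eqref{eq:ham} give
\[
c\nu\,S_n|u_n-w|\le p_nS_n(w-u_n)=\langle P_n,B(X_n,u_n)-B(X_n,w)\rangle\le2\eps_n .
\]
The inequality $\iota_w\le0$ means that $\eta\le(\eta+w)s_*$. Hence, on the same interval,
\[
(S_n-s_*)'\le-(\eta+w)(S_n-s_*)-\eta I_n+\frac{2\eps_n}{c\nu}.
\]
On $[T_n-1,T_n]$ we have $I_n\ge\delta e^{-\beta}$. Integrating the last inequality, we obtain for large $n$
\[
S_n(T_n)-s_*\le e^{-\eta(T_n-t_*)}+\frac{2\eps_n}{c\nu\eta}-\eta\delta e^{-\bar a}.
\]
The right-hand side is negative for large $n$, which contradicts \eqref{eq:exit}. Definition \ref{def:ext} involves no parameters other than $\beta,\gamma,\eta,\Ub$, so $\Lambda$ depends only on these.
\end{proof}

\end{document}
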